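# A Zero-Variance Proof of the Optimal Probabilities for Monte Carlo Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eriksson-Bique, Solbrig, Stefanelli, Warkentin, Abbey, and Ipsen determined the sampling probabilities that minimize the expected variance of a Monte Carlo inner product algorithm, when the vectors are random and the products of their elements have finite, nonzero second moments. We prove their theorem by running the algorithm on one fixed input, on which the optimal probabilities produce a constant output. The proof requires no calculus, no inequality other than the nonnegativity of a variance, and no independence of the vector elements. It also gives uniqueness and the exact penalty for any other positive probabilities. The argument is a shortened form of the classical one based on Jensen's inequality. In addition, we shorten the proof of their probabilistic comparison with uniform sampling and, under the same hypotheses, halve its bound on the failure probability.

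**Key words.** randomized algorithm, importance sampling, inner product, expected variance, zero-variance principle

**AMS subject classifications.** 68W20, 65C05, 65F30

## 1. Introduction

An inner product $a^Tb$ can be estimated by drawing a few of the products $a_ib_i$ at random and rescaling them. This is the basic step in the matrix multiplication algorithms of Drineas and Kannan [1] and Drineas, Kannan, and Mahoney [2]. The estimate is unbiased for all positive sampling probabilities $p_i$, but its variance depends on them.

Motivated by query matching, Eriksson-Bique et al. [3] considered vectors that are known only through their distributions. Their main result [3, Theorem 2.1] assumes independent elements with $0<\mathbf E[a_i^2b_i^2]<\infty$. It states that the expected variance is smallest when $p_i$ is proportional to

$$w_i\equiv\sqrt{\mathbf E[a_i^2b_i^2]}.$$

Their proof introduces a Lagrangian, finds a stationary point, examines the Hessian, and passes from a local to a global minimum by convexity.

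Shorter arguments are known, because the problem reduces to minimizing $\sum_i w_i^2/p_i$. One applies the Cauchy–Schwarz inequality and its equality case; a recent instance is [9, Theorem 1]. Another applies Jensen's inequality [8, Theorem 3.12], [6, section 4.1.1]. A third expresses the variance as a $\chi^2$ divergence [6, section 4.1.4]. The work closest to ours is that of Llorente, Martino, Read, and Delgado-Gómez [7, section 4.1], who use Jensen's inequality to obtain root mean square sampling densities for noisy integrands.

Our proof uses the variance formula of the algorithm twice: once for the random input, and once for a fixed input built from $w$. The two objective functions differ by a constant. For the fixed input the minimizer is evident, because it removes all randomness from the output. This last observation is the classical zero-variance principle of importance sampling; see Kahn and Marshall [5].

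The saving over [3] is substantial. The saving over the shortest known arguments is modest: we omit steps from the Jensen proof, but we rely on the same underlying fact and claim no new inequality. Section 2.3 identifies the omitted steps. It also shows that the theorem is equivalent to the Cauchy–Schwarz inequality, which limits how much simpler a self-contained proof can become.

**Overview.** Section 2 contains the proof for inner products and the comparison with uniform probabilities. Section 3 applies the same argument to matrix products, and section 4 summarizes.

## 2. Inner products

We recall the algorithm and derive its variance (section 2.1), and observe when the variance vanishes (section 2.2). Then we prove the main theorem (section 2.3) and compare with uniform sampling (section 2.4).

### 2.1. The algorithm

Throughout, a *probability vector* is a nonrandom vector $p$ with $p_i>0$ and $\sum_{i=1}^n p_i=1$.

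> **Algorithm 1.** Inner product estimate [1, 2]
>
> **Input:** real $n\times1$ vectors $a$ and $b$, probability vector $p$, integer $c\ge1$
>
> Draw independent indices $i_1,\dots,i_c$, each equal to $i$ with probability $p_i$.
>
> **Return** the average $X$ of the $c$ samples $a_{i_t}b_{i_t}/p_{i_t}$.

For fixed $a$ and $b$, denote the variance of $X$ by $V_p(a,b)$. A single sample has mean $\sum_i a_ib_i=a^Tb$ and second moment $\sum_i a_i^2b_i^2/p_i$. Averaging $c$ independent samples preserves the mean and divides the variance by $c$. This gives the formula from [2, Lemma 3],

$$V_p(a,b)=\frac1c\left(\sum_{i=1}^n\frac{a_i^2b_i^2}{p_i}-(a^Tb)^2\right). \tag{2.1}$$

### 2.2. Importance sampling

Let $w$ be a fixed vector with positive elements, and let $e$ be the vector of all ones. On input $(w,e)$, the possible samples in Algorithm 1 are $w_1/p_1,\dots,w_n/p_n$, and each occurs with positive probability. The variance is zero exactly when these values coincide. Thus

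$$V_p(w,e)=0\quad\text{if and only if}\quad p\text{ is proportional to }w. \tag{2.2}$$

### 2.3. Minimizing the expected value of the variance

From now on $a$ and $b$ are random, and $\mathbf E$, $\mathbf{Var}$, and $\mathbf P$ refer to their joint distribution. The following theorem contains [3, Theorem 2.1].

**Theorem 2.1.** *Let $a$ and $b$ be real random $n\times1$ vectors, with any joint distribution, such that $0<\mathbf E[a_i^2b_i^2]<\infty$ for $1\le i\le n$. Define*

$$w_i\equiv\sqrt{\mathbf E[a_i^2b_i^2]},\qquad q_i\equiv\frac{w_i}{\sum_{j=1}^n w_j}.$$

*Then $q$ is the unique minimizer of $\mathbf E[V_p(a,b)]$ over all probability vectors $p$, and*

$$\mathbf E[V_p(a,b)]-\mathbf E[V_q(a,b)]=V_p(w,e). \tag{2.3}$$

*Proof.* Taking the expected value in (2.1) replaces each $a_i^2b_i^2$ by $w_i^2$, and so does substituting the input $(w,e)$. The last term of (2.1) does not involve $p$. Hence

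$$\mathbf E[V_p(a,b)]=V_p(w,e)+\gamma,$$

where $\gamma$ does not depend on $p$. It is finite because $a^Tb$ is a finite sum of square integrable random variables. Since $V_p(w,e)$ is a variance, it is nonnegative, and by (2.2) it vanishes exactly when $p=q$. ∎

Equation (2.3) says that the penalty for using $p$ instead of $q$ is the variance of Algorithm 1 on the input $(w,e)$. When all $w_i$ are equal, $q$ is uniform, which recovers [3, Corollary 2.2].

**Relation to the known proofs.** Every proof mentioned in section 1 starts from a variance formula such as (2.1). The Jensen proof then writes $\sum_i w_i^2/p_i$ as a second moment, bounds it by a squared mean, evaluates this mean, and verifies that $q$ attains the bound. Here no lower bound has to be derived or evaluated. The moments were already computed in (2.1), for all inputs at once, and the minimum to be attained is zero.

The Cauchy–Schwarz proof is about as short as ours on the page, but it quotes a statement equivalent to the theorem. To see this, apply Theorem 2.1 to constant vectors $a$ and $b$ with positive elements, and choose $p_i=b_i^2/\|b\|_2^2$. By (2.1), $V_q(a,b)=0$ and

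$$c\,V_p(a,b)=\|a\|_2^2\,\|b\|_2^2-(a^Tb)^2.$$

So the optimality of $q$ gives the Cauchy–Schwarz inequality for positive vectors. The general case follows by continuity and by taking absolute values. Any proof of the theorem must therefore either prove this inequality or import it. The proof above imports nothing.

### 2.4. Comparison with uniform probabilities

Let $u\equiv e/n$, and abbreviate $V_u\equiv V_u(a,b)$ and $V_q\equiv V_q(a,b)$. The expected gain from importance sampling, computed separately in [3, Theorem 2.3], is a special case of (2.3).

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $\mu\equiv\frac1n\sum_i w_i$ and $v\equiv\sum_i(w_i-\mu)^2$. Then*

$$\mathbf E[V_u]-\mathbf E[V_q]=\frac{nv}{c}.$$

*Proof.* On input $(w,e)$ with probabilities $u$, a sample equals $nw_i$ for a uniformly chosen index $i$. Its variance is $\frac1n\sum_i(nw_i-n\mu)^2=nv$. Hence $V_u(w,e)=nv/c$, and (2.3) applies. ∎

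Next we compare the actual variances. The result in [3, Theorem 2.4] has success probability $1-\delta$, and its proof combines two applications of Chebyshev's inequality with a union bound. One application suffices if we replace the ratio $V_q/V_u$ by a linear combination, as in Fieller's method [4]. The assumptions below that $\mathbf E[V_u]$ is positive and that the variances are finite are implicit in [3].

**Theorem 2.3.** *In addition to the assumptions of Theorem 2.1, let $\mathbf E[V_u]>0$, and let $V_u$ and $V_q$ have finite variances. For $0<\delta<1$ define $\epsilon\equiv\sqrt{2\,\mathbf{Var}[V_u]/(\delta\,\mathbf E[V_u]^2)}$. If*

$$1-\frac{\mathbf E[V_u]-\mathbf E[V_q]}{(1+\epsilon)\mathbf E[V_u]}+\frac{\sqrt{\frac2\delta\mathbf{Var}[V_u-V_q]}}{(1+\epsilon)\mathbf E[V_u]}<f<1,$$

*then $V_q\le fV_u$ with probability at least $1-\delta/2$.*

*Proof.* Write $\sigma[\cdot]$ for the standard deviation, and set

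$$\kappa\equiv\sqrt{2/\delta},\qquad D\equiv V_u-V_q,\qquad Z\equiv fV_u-V_q=D-(1-f)V_u.$$

Multiply the lower bound on $f$ by $(1+\epsilon)\mathbf E[V_u]=\mathbf E[V_u]+\kappa\,\sigma[V_u]$ and rearrange. This gives the first inequality in

$$\mathbf E[Z]>\kappa\,\bigl(\sigma[D]+(1-f)\,\sigma[V_u]\bigr)\ge\kappa\,\sigma[Z].$$

The second is the triangle inequality for standard deviations, together with $f<1$. In particular $\mathbf E[Z]>0$, and Chebyshev's inequality yields

$$\mathbf P[Z<0]\le\frac{\sigma[Z]^2}{\mathbf E[Z]^2}\le\frac1{\kappa^2}=\frac\delta2.\qquad∎$$

## 3. Matrix multiplication

Let $A$ be a real $m\times n$ matrix with columns $A^{(i)}$, and let $B$ be a real $n\times k$ matrix with rows $B_{(i)}$. Approximate each element of $AB$ by Algorithm 1, always with the same $p$ and $c$, and call the result $C$. Different elements may use independent indices, as in [3, Algorithm 3], or share their indices, as in [2].

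For fixed $A$ and $B$, denote by $F_p(A,B)$ the mean of $\|C-AB\|_F^2$ over the sampled indices. This is the sum of the variances of the elements of $C$. With either way of drawing the indices, (2.1) implies

$$F_p(A,B)=\frac1c\left(\sum_{i=1}^n\frac{\|A^{(i)}\|_2^2\,\|B_{(i)}\|_2^2}{p_i}-\|AB\|_F^2\right). \tag{3.1}$$

**Theorem 3.1.** *Let $A$ and $B$ be random, with any joint distribution, such that*

$$w_i\equiv\sqrt{\mathbf E\left[\|A^{(i)}\|_2^2\,\|B_{(i)}\|_2^2\right]},\qquad 1\le i\le n,$$

*are finite and nonzero. Then $q\equiv w/\sum_j w_j$ is the unique minimizer of $\mathbf E[F_p(A,B)]$ over all probability vectors $p$, and*

$$\mathbf E[F_p(A,B)]-\mathbf E[F_q(A,B)]=V_p(w,e).$$

*Proof.* The matrix $AB=\sum_i A^{(i)}B_{(i)}$ is a finite sum of square integrable matrices, so $\mathbf E[\|AB\|_F^2]$ is finite. By (3.1) and (2.1), the difference $\mathbf E[F_p(A,B)]-V_p(w,e)$ does not depend on $p$. The variance $V_p(w,e)$ is nonnegative, and by (2.2) it vanishes exactly when $p=q$. ∎

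For constant matrices, these are the probabilities of [2, Lemma 4] and [3, (3.3)]. For matrices with independent elements, the optimality of $q$ is stated by Wu and Polydorides [10, Theorem 3.1].

## 4. Conclusions

When the products $a_ib_i$ have finite, nonzero second moments, the expected variance of Algorithm 1 differs by a constant from its variance on the vector of root mean squares. On that vector the optimal probabilities make the algorithm exact. This one observation gives the main theorem of [3] without independence, together with uniqueness, the expected gain over uniform sampling, and the extension to matrix products.
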